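# Measure-conditional Discriminator with Local Weights for Global Convergence of GANs with Identifiable Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a measure-conditional discriminator can lead a generator out of spurious local minima in which an optimal discriminator would leave it. Our discriminator applies a layer of Gaussian units to pooled features, and only its nonnegative output weights are trained. We assume that the pooled features embed the generator's parameter space, that the target is realizable, and that expectations are exact. If the units are narrow and numerous enough, the descent-ascent flow, with the natural gradient for the generator, converges to the target at every ratio of learning rates. This holds from almost every initialization in a prescribed, arbitrarily large region. Alternating training, in which the generator moves to an arbitrary local minimizer, reaches the target in finitely many rounds. No noise, restarts or convexity are needed, but the network may be exponentially large.

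## 1 Introduction

Training a generative adversarial network (GAN) (Goodfellow et al., 2014) can fail because the players oscillate, or because the generator settles in a local minimum of the statistical distance. Yang et al. (2021) addressed oscillation by giving the discriminator the generated distribution as an input. They illustrated the effect with a translation generator and a discriminator that multiplies the error in the mean by trainable weights. We show that once these weights depend on the generated distribution, the same construction also overcomes local minima.

For nonconvex-concave games, descent-ascent with separated time scales finds stationary points (Lin et al., 2020). In general it can cycle (Hsieh et al., 2021), even under Polyak-Łojasiewicz conditions (Mourrat, 2026; Ha, 2026). The global guarantees known to us rely on one of the following:

- special generators (Lei et al., 2020; Balaji et al., 2021);
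- hidden convexity, with conditions on the parametrization (Vlatakis-Gkaragkounis et al., 2021; Patel & Vlatakis-Gkaragkounis, 2025);
- populations of generators (Domingo-Enrich et al., 2020).

We treat a single generator trained deterministically. Our main theorem requires that finitely many moments identify its parameters in a nondegenerate way and that it can produce the target. The distance to the target may have any number of local minima, of any depth.

Raising a landscape where it has been visited is the principle of metadynamics (Laio & Parrinello, 2002), and weights that grow on violated constraints appear in Morris (1993) and Ercsey-Ravasz & Toroczkai (2011). The closest rigorous work is that of Benaïm & Gauthier (2017), following Tarrès et al. (2012). For self-repelling diffusions whose kernel is a finite sum of products of Laplace eigenfunctions, they find an explicit invariant measure and prove ergodicity. They also observe that without noise the measure remains invariant, although ergodicity can fail. We turn the identity behind that measure into an inequality, which holds for Gaussian units on any embedded model and survives multiplication by the loss. We then use expansion of volume to obtain convergence from almost every initialization, an idea taken from Rantzer (2001).

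Section 2 gives an example on which both optimal and vanilla discriminators fail. Section 3 defines the discriminator and its training. Section 4 states the convergence theorems, and Section 5 discusses their limits. The proofs of the theorems are in the Supplementary Material.

## 2 Spurious Local Minima and the Discriminator

Let $Q$ be the target and $P_\theta$ the generated distribution. We use the loss of Wasserstein GANs,
$$
L(\theta,w)=\mathbb E_{x\sim Q}D_w-\mathbb E_{x\sim P_\theta}D_w. \tag{1}
$$
A *vanilla* discriminator $D_w(x)$ sees only the sample, while a *measure-conditional* discriminator $D_w(x,P_\theta)$ also sees the distribution. The generator differentiates through both arguments. We write $\gamma>0$ for the ratio of the discriminator's learning rate to the generator's.

### 2.1 Optimal and Vanilla Discriminators Fail: An Illustrative Example

Take a sample space of four points. Let $\theta\mapsto P_\theta$ be a smooth simple closed curve in the open probability simplex, parametrized by arc length, with two properties:

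- Near $\theta=0$ it is a straight segment $P_\theta=Q+\theta e$.
- It has an arc, not containing $Q$, that runs from $P'$ through $P^\circ$ to $P''$. These three distinct points lie on one ray from $Q$, and $P^\circ$ is the nearest to $Q$.

**Proposition 2.1.** *(a) Let $\Phi\ge0$ be convex on the open simplex and vanish exactly at $Q$. From all points of the curve near $P^\circ$, no path on the curve along which $\Phi$ is nonincreasing approaches $Q$.*

*(b) Let $D_w(x)$ be any vanilla discriminator that is $C^2$ in $w\in\mathbb R^N$. No nonconstant solution of $\dot\theta=-\partial_\theta L$, $\dot w=\gamma\nabla_wL$ satisfies $P_{\theta_t}\to Q$ as $t\to\infty$.*

*Proof.* (a) Convexity gives $\Phi(P^\circ)<\min(\Phi(P'),\Phi(P''))$, so the path cannot leave the arc.

(b) A convergent solution eventually stays on the segment. There $L=\theta\,y(w)$ with $y(w)=-\langle e,D_w\rangle$, so
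$$
\dot\theta=-y(w),\qquad \dot w=\gamma\theta\nabla y(w),\qquad \ddot\theta=-\gamma|\nabla y(w)|^2\theta .
$$
If $\theta_t$ had no zeros for large $t$, then $|\theta_t|$ would be positive and concave on a half-line, and could not tend to zero. Hence it has two zeros in this final period. The system is invariant under $(t,\theta,w)\mapsto(-t,-\theta,w)$, so the solution is symmetric about each zero and is therefore periodic. Convergence forces $\theta\equiv0$ and $y(w)\equiv0$. This is an equilibrium, and by uniqueness the solution was always constant. ∎

Part (a) covers descent against the exact optimal discriminator for the Jensen-Shannon divergence, the KL divergence and the Wasserstein-1 distance. Part (b) covers smooth vanilla networks of any size under the unregularized loss (1). In contrast, Theorem 4.1 gives convergence on this example from almost every initialization.

### 2.2 Benefits of Local Weights

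Fix features $f$ with values in $\mathbb R^m$, integrable under all the distributions considered, and put
$$
z=z(P)=\mathbb E_Qf-\mathbb E_Pf .
$$
The illustrative discriminator of Yang et al. (2021), with its weights tied, is $w\langle z,f(x)\rangle$. Its loss is $w|z|^2$, so training $w>0$ leaves all local minima in place.

Now replace $w$ by a sum of narrow bumps in $z$ with trainable heights. Gradient ascent raises the loss mainly where the generator is, which destabilizes a spurious local minimum. The difficulty is that the generator could still move forever among several minima, or build walls around itself. We will show that any such motion expands volume in the space of $(\theta,w)$ by a factor of order $e^{cT^2}$ in time $T$. The accessible volume grows only polynomially, so almost no trajectory can behave in this way.

## 3 Locally Weighted Discriminator in GANs

**Assumption A.** The parameter space $\Theta$ is a connected manifold of dimension $p\ge1$ without boundary, for example $\mathbb R^p$. The map $\theta\mapsto\mathbb E_{P_\theta}f$ is smooth, injective and proper, and its Jacobian $J$ has rank $p$.

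We identify $\Theta$ with the submanifold $M=\{z(P_\theta)\}\subset\mathbb R^m$. The symbols $\nabla$ and $\Delta$ refer to the induced metric on $M$. In coordinates, $\nabla$ is the natural (Gauss-Newton) gradient $(J^\top J)^{-1}\nabla_\theta$. In Section 2.1, with $f$ the indicator vector of the sample, it is the ordinary derivative.

Let $\Phi(z)=|z|^2$. Choose a tolerance $\epsilon\ge0$, a ceiling $R>\epsilon$ and an integer $\kappa\ge3$, and set
$$
\ell=\left(\frac{(\Phi-\epsilon)_+}{R-\Phi}\right)^{\kappa}. \tag{2}
$$
Training takes place in a connected component $\Omega$ of $\{\Phi<R\}\subset M$. Draw centers $c_1,c_2,\dots$ independently and uniformly from an open ball $\mathcal B\supset\overline\Omega$ of $\mathbb R^m$, and define
$$
\psi_i(z)=e^{-|z-c_i|^2/\delta^2},\qquad a_w(z)=\sum_{i=1}^Nw_i\psi_i(z),\qquad w\in[0,\infty)^N .
$$
The discriminator is
$$
D_w(x,P)=\Big(1+\frac{\ell(z)}{|z|^2}\,a_w(z)\Big)\langle z,f(x)\rangle , \tag{3}
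$$
where the quotient is zero at $z=0$. It has the measure-conditional form $h(\mathbb E_Pf,\mathbb E_Qf,f(x))$ and is affine in $w$. Its loss (1) is
$$
L(z,w)=\Phi(z)+\ell(z)\,a_w(z). \tag{4}
$$

We consider two training procedures.

**Simultaneous training** is the flow
$$
\dot z=-\nabla L(z,w),\qquad \dot w=\gamma\nabla_wL(z,w). \tag{5}
$$

**Alternating training** has a step size $\eta>0$. In round $j$ the generator picks any $z_j\in\Omega$ at which $L(\cdot,w_j)$ has zero gradient and positive semidefinite Hessian, such as a local minimizer. The discriminator then takes one step,
$$
w_{j+1}=w_j+\eta\nabla_wL(z_j,w_j). \tag{6}
$$
The condition on $z_j$ does not depend on the parametrization or the metric, so it does not matter which optimizer produces $z_j$.

## 4 Global Convergence Property

We say that a statement holds *for all sufficiently fine networks* if there is $\delta_0>0$ such that, for each $\delta<\delta_0$, almost surely over the centers, it holds for all sufficiently large $N$.

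**Theorem 4.1.** *Let Assumption A hold and let $Q=P_{\theta^*}$. Take $\epsilon=0$ and $\kappa=p+2$, let $R>0$ be a regular value of $\Phi$, and let $\Omega$ be the component containing $\theta^*$. The following hold for all sufficiently fine networks.*

*(a) For every $\gamma>0$ and almost every initialization in $\Omega\times[0,\infty)^N$, simultaneous training satisfies $\theta_t\to\theta^*$, eventually at an exponential rate, and $w_t$ has a finite limit.*

*(b) For every $\eta>0$ and every $w_0\in[0,\infty)^N$ there is $n_0<\infty$ such that, however the generator makes its choices, alternating training has $\theta_j=\theta^*$ in all but at most $n_0$ rounds.*

Almost every $R$ is regular by Sard's theorem, and $\Omega$ exhausts $\Theta$ as $R\to\infty$. For compact $\Theta$ we can take $\Omega=\Theta$.

If the weights are clipped to $[0,c]$, the discriminator has the stationary optimum $w=(c,\dots,c)$, as in Yang et al. (2021). Each convergent trajectory above is unaffected by clipping once $c$ is large enough.

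### 4.1 Other Distances, Targets and Generators

Theorem 4.1 is a special case of a result about the game (4).

**Assumption B.** $M\subset\mathbb R^m$ is a smooth submanifold of dimension $p\ge1$ without boundary, and $\Phi\ge0$ is any smooth function on $M$ with compact sublevel sets. The number $R>\epsilon$ is a regular value of $\Phi$. The set $\Omega$ is a component of $\{\Phi<R\}$, and $Z=\Omega\cap\{\Phi\le\epsilon\}$ is nonempty. Wherever $\Phi-\epsilon$ is positive and small enough in $\Omega$,
$$
\kappa|\nabla\Phi|^2\ge(\Phi-\epsilon)\max(\Delta\Phi,1). \tag{7}
$$

Condition (7) holds for any $\kappa\ge3$ when $\epsilon$ is a regular value of $\Phi$, and hence for almost every $\epsilon$.

**Theorem 4.2.** *Under Assumption B, define $L$ by (2) and (4). The following hold for all sufficiently fine networks.*

*(a) For every $\gamma>0$ and almost every initialization in $\Omega\times[0,\infty)^N$, the flow (5) satisfies $(\Phi(z_t)-\epsilon)_+=O(e^{-t/\kappa})$, and $w_t$ has a finite limit. If $\epsilon$ is a regular value, then $z_t$ enters $Z$ in finite time and afterwards follows the gradient flow of $\Phi$.*

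*(b) For every $\eta>0$ and $w_0\in[0,\infty)^N$, the number of rounds of (6) with $z_j\notin Z$ is bounded, uniformly over the generator's choices.*

The theorem has three further uses.

*Statistical distance surrogates.* Let $\Phi$ be the loss of a frozen discriminator $D_0(x,P,Q)$, such as a pretrained surrogate, and suppose that Assumption B holds. The discriminator $(1+\ell a_w/\Phi)D_0$ has loss (4). Training it brings the surrogate down to the level $\epsilon$, whatever local minima lie above that level.

*Finite data.* Let $Q$ be an empirical measure and $\Phi=|z|^2$. Suppose that $\epsilon>\min\Phi$ is regular and that $M$ has a tubular neighborhood of radius greater than $\sqrt\epsilon$. The only critical point of $\Phi$ in $Z$ is then the point of $M$ nearest to the origin. The flow therefore converges to the global minimizer of the moment error.

*Non-identifiable generators.* Let the units $\psi_i$ read $\theta$ itself, so that $M$ is the parameter space, for example a product of spheres. Then Assumption A is not needed, and (5) is ordinary gradient descent-ascent. This covers smooth neural generators, but the discriminator is now conditioned on their parameters.

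### 4.2 Unstructured Weights

The factor $\ell$ in (3) makes the target attracting. Escape from local minima takes place without it. Consider the discriminator
$$
D_w(x,P)=\sum_{i=1}^N\psi_i(z)\,\langle w_i,f(x)\rangle,\qquad w_i\in\mathbb R^m, \tag{8}
$$
which has no frozen term, no sign constraint and no tolerance.

**Theorem 4.3.** *Let Assumption A hold with $\Theta$ compact, and let $\mathcal B\supset M$. Let the target be arbitrary, and let $\epsilon>\min_M|z|^2$. For all sufficiently fine networks, every $\gamma>0$ and almost every initialization, the flow (5) with discriminator (8) satisfies $|z_t|^2<\epsilon$ at arbitrarily large times.*

Thus the best iterate is nearly globally optimal, even when the optimal value is unknown. We do not claim convergence of the last iterate for (8).

## 5 Summary and Discussion

A discriminator is usually viewed as an approximation to the optimal one. For identifiable generators and realizable targets, we have shown that a measure-conditional discriminator in training can do better than the optimal one. Its weights record which distributions have been tried, and this is enough for global convergence.

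The results are qualitative. The bandwidth $\delta_0$ depends on the generator and the target, and we expect the width and the running time to be exponential in the dimension in the worst case. Expectations under $P_\theta$ are exact and the hidden units are frozen. For conditioning on the measure alone, simultaneous training is covered only with the natural gradient. Whether it converges with the ordinary gradient remains open.

## 6 Supplementary Material

We first prove a positivity property of narrow Gaussian kernels, then construct the potential to which it is applied, and finally prove the theorems. All measures $\mu$ below are finite and nonnegative.

### 6.1 Positivity of Narrow Gaussian Kernels

Let $S$ be a compact smooth $p$-dimensional submanifold of a Euclidean space, without boundary. Let $U\in C^\infty(S)$ be such that the lowest eigenvalue of $-\Delta+U$ is positive. Let $b\in C^\infty(S\times S)$ be symmetric, with $b(z,z)=1$. For a kernel $k$, define
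$$
H_k(z,y)=(-\Delta_z+U(z))\big[k(z,y)b(z,y)\big],\qquad
\underline H_k(z,y)=\min\{H_k(z,y),H_k(y,z)\}.
$$
The minimum is needed because we will not know in which order a trajectory visits $z$ and $y$. Put
$$
g(z,y)=(2\pi\delta^2)^{-p/2}e^{-|z-y|^2/(2\delta^2)}.
$$

**Lemma 1.** *There is $c>0$ such that, for all small $\delta$ and all $\mu$ on $S$,*
$$
\iint\underline H_g\,d\mu\,d\mu\ge c\,\mu(S)^2 .
$$

*Proof.* Constants in this proof do not depend on $\delta$ or $\mu$. Write $r=|z-y|$, $s=\delta^2$ and
$$
\omega_j(z,y)=\delta^{-p}(1+r/\delta)^{-p-j},\qquad j=1,2.
$$
The ball $B(y,\rho)=\{z\in S:|z-y|<\rho\}$ has volume comparable to $\rho^p$ for $\rho\le\operatorname{diam}S$. It follows that
$$
\int\omega_j(z,y)\,dz\le C,\qquad \int\omega_2(z,u)\,\omega_2(u,y)\,du\le C\omega_2(z,y).
$$
Also $\omega_2\ge\delta^2/C$. Call a family of kernels $F$, indexed by $\delta$, *tame* if $|F|+\delta|\nabla_zF|\le C\omega_2$.

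Let $h_s$ be the kernel of $e^{s\Delta/2}$ and $d$ the geodesic distance. We use the heat kernel expansion (Berline et al., 1992, Theorem 2.30): for every $n$ there is $n'$ such that
$$
h_s=\chi\,(2\pi s)^{-p/2}e^{-d^2/(2s)}\sum_{j=0}^{n'}s^j\alpha_j+O(s^n)\quad\text{in }C^3(S\times S). \tag{9}
$$
Here $\chi$ is a smooth cutoff equal to one near the diagonal, the $\alpha_j$ are smooth, and $\alpha_0=1+O(d^2)$. In particular, $h_{s/2}$ is tame, and $h_{s/2}\ge\delta^{-p}/C$ for $r<\delta$.

**Step 1: $H_g$ is nearly symmetric.** With $\sigma=r^2/2$, differentiation gives
$$
H_g=gb\Big(\frac ps-\frac{r^2}{s^2}\Big)+g\Big(\frac{A_4}{s^2}+\frac{A_2}{s}+A_0\Big),
$$
where
$$
A_4=b\,(r^2-|\nabla_z\sigma|^2),\qquad A_2=b\,(\Delta_z\sigma-p)+2\nabla_z\sigma\cdot\nabla_zb,\qquad A_0=Ub-\Delta_zb .
$$
The component of $z-y$ normal to $S$ at $z$ is $O(r^2)$. Its squared length is $r^2-|\nabla_z\sigma|^2$, and its inner product with the mean curvature vector $\Delta z$ is $\Delta_z\sigma-p$. Symmetry and $b(z,z)=1$ give $b=1+O(r^2)$. Hence each $A_j$ is smooth and $O(r^j)$.

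In local coordinates, $A_j(z,y)$ equals a homogeneous polynomial of degree $j$ in $y-z$, with coefficients smooth in $z$, plus $O(r^{j+1})$. Since $j$ is even, $A_j(z,y)-A_j(y,z)=O(r^{j+1})$. The first term of $H_g$ is symmetric, so
$$
\underline H_g\ge H_g-C\delta\,\omega_2. \tag{10}
$$

**Step 2: comparison with the heat kernel.** We claim that $\Delta_z(gb-h_s)$ is tame. For $r\ge\delta^{2/3}$, both kernels and their first three derivatives are smaller than any power of $\delta$. For $r\le\delta^{2/3}$, up to the remainder in (9),
$$
gb-h_s=gG,\qquad G=b-e^{-(d^2-r^2)/(2s)}\sum_js^j\alpha_j .
$$
The function $d^2-r^2$ is smooth near the diagonal and is $O(r^4)$, while $b-1$ and $\alpha_0-1$ are $O(r^2)$. Since $\delta^2(1+r/\delta)^4$ is bounded in this region,
$$
\delta^i|\nabla_z^iG|\le C\delta^2(1+r/\delta)^4,\qquad \delta^i|\nabla_z^ig|\le C(1+r/\delta)^ig\qquad(0\le i\le3).
$$
The product rule proves the claim.

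Now define
$$
F(z,y)=H_g(z,y)+\Delta_zh_s(z,y)-\int h_{s/2}(z,u)\,U(u)\,h_{s/2}(u,y)\,du .
$$
This kernel is tame. Laplacians integrate to zero, and $gb$ and $h_{s/2}$ are approximate identities, so
$$
\sup_y\Big|\int F(z,y)\,dz\Big|\to0\qquad(\delta\to0). \tag{11}
$$
For $v=\int h_{s/2}(\cdot,y)\,d\mu(y)$, the semigroup property gives
$$
\iint H_g\,d\mu\,d\mu=\int\big(|\nabla v|^2+Uv^2\big)+\iint F\,d\mu\,d\mu . \tag{12}
$$

**Step 3: the error is small where $v$ is flat.** We claim that for every $\beta>0$ there is $C_\beta$ such that, for $\delta\le1/C_\beta$ and all $y$ and $\mu$,
$$
\Big|\int F(z,y)\,d\mu(z)\Big|\le\beta\int\omega_1(z,y)\,d\mu(z)+C_\beta\,\delta^{1-p}\int_{B(y,\delta)}|\nabla v| . \tag{13}
$$
Otherwise there are $\delta_n\to0$, $y_n\to y$ and $\mu_n$ that violate (13) with $C_\beta=n$. Normalize them so that $\int\omega_1(z,y_n)\,d\mu_n(z)=1$. The left side is then bounded, by tameness. Hence it exceeds $\beta$, while
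$$
\delta_n^{1-p}\int_{B(y_n,\delta_n)}|\nabla v_n|\to0. \tag{14}
$$

Rescale by $\xi=(z-y_n)/\delta_n$. On compact sets, the rescaled manifolds converge smoothly, as graphs, to the tangent plane $T_yS$. Let $\nu_n$ be the image of $\delta_n^{-p}\mu_n$, so that $\int(1+|\xi|)^{-p-1}d\nu_n=1$. Along a subsequence, $\nu_n$ converges vaguely to a measure $\nu$ on $T_yS$ with $\int(1+|\xi|)^{-p-1}d\nu\le1$.

The functions $\delta_n^pF(y_n+\delta_n\xi,y_n)$ are locally equi-Lipschitz and bounded by $C(1+|\xi|)^{-p-2}$. Along a further subsequence they converge locally uniformly to some $F_\infty$. The extra power of decay makes the tails uniformly small. Using (11), we obtain
$$
\int F_\infty\,d\xi=0,\qquad\Big|\int F_\infty\,d\nu\Big|\ge\beta. \tag{15}
$$

By (9) and the same tail bound, $v_n(y_n+\delta_n\xi)$ converges locally uniformly to $\Gamma*\nu$, where $\Gamma(\xi)=\pi^{-p/2}e^{-|\xi|^2}$. By (14), $\Gamma*\nu$ is constant on the unit ball. It is real analytic, so it is constant everywhere. Since $\nu$ is tempered and the Fourier transform of $\Gamma$ has no zeros, $\nu$ is a multiple of Lebesgue measure. This contradicts (15) and proves (13).

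**Step 4: conclusion.** The lower bound on $h_{s/2}$ gives $\mu(B(u,\delta))\le C\delta^pv(u)$. By Fubini's theorem, every function $\phi\ge0$ satisfies
$$
\int\Big(\delta^{-p}\int_{B(y,\delta)}\phi\Big)d\mu(y)\le C\int\phi\,v. \tag{16}
$$
The kernel $\omega_1$ changes by a bounded factor when either argument moves by $\delta$. Applying (16) in each variable therefore gives
$$
\iint\omega_1\,d\mu\,d\mu\le C\iint\omega_1(z,y)\,v(z)v(y)\,dz\,dy\le C\|v\|_2^2 .
$$
Integrate (13) against $\mu$, and use (16) with $\phi=|\nabla v|$:
$$
\Big|\iint F\,d\mu\,d\mu\Big|\le C\beta\|v\|_2^2+CC_\beta\,\delta\,\|\nabla v\|_2\|v\|_2 .
$$
Since $U$ is bounded and the lowest eigenvalue is positive, $\int(|\nabla v|^2+Uv^2)\ge\lambda\|v\|_{H^1}^2$ for some $\lambda>0$. Choose $\beta$ small, and then $\delta$ small. Equations (10) and (12) yield
$$
\iint\underline H_g\,d\mu\,d\mu\ge\frac\lambda2\|v\|_2^2\ge\frac{\lambda\,\mu(S)^2}{2\operatorname{vol}S},
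$$
where the last step uses $\int v=\mu(S)$. ∎

From now on, $k(z,y)=\sum_{i\le N}\psi_i(z)\psi_i(y)$ is the kernel of the network.

**Lemma 2.** *Let $K\subset M\cap\mathcal B$ be compact, and suppose that $S$ and $M$ coincide near $K$. For all sufficiently fine networks there is $c>0$ such that every $\mu$ on $K$ satisfies*
$$
\iint\underline H_k\,d\mu\,d\mu\ge c\,\mu(K)^2. \tag{17}
$$

*Proof.* With $u=(z+y)/2$,
$$
\psi_i(z)\psi_i(y)=e^{-|z-y|^2/(2\delta^2)}\,e^{-2|c_i-u|^2/\delta^2}.
$$
Apply the uniform law of large numbers to this function and its first two derivatives. For a constant $C_\delta>0$, almost surely,
$$
C_\delta\,k/N\to g\cdot(1-\tau(u))\quad\text{in }C^2\text{ on }K\times K,
$$
where $\tau(u)$ is the mass of $\mathcal N(u,\delta^2I/4)$ outside $\mathcal B$.

The convex hull of $K$ has positive distance from $\partial\mathcal B$, so $g\tau\to0$ in $C^2$ as $\delta\to0$. For small $\delta$ and large $N$, the kernel $(C_\delta/N)\underline H_k$ therefore differs from $\underline H_g$ on $K\times K$ by at most half the constant of Lemma 1. This gives (17). ∎

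### 6.2 Construction of the Potential

Let Assumption B hold. We may assume $Z\neq\Omega$, since Theorem 4.2 is immediate otherwise. On $\Omega\setminus Z$ define
$$
V=\ell\,\Delta(1/\ell)=|\nabla\log\ell|^2-\Delta\log\ell .
$$

**Lemma 3.** *Both $V$ and $|\nabla\log\ell|$ tend to $+\infty$ as $\Phi\downarrow\epsilon$ and as $\Phi\uparrow R$. Moreover, there are $S$ and $U$ as in Section 6.1 such that $S$ coincides with $M$ near $\overline\Omega$ and $U\le V$ on $\Omega\setminus Z$.*

*Proof.* Write $\log\ell=\Lambda(\Phi)$, so that
$$
V=(\Lambda'^2-\Lambda'')|\nabla\Phi|^2-\Lambda'\Delta\Phi,\qquad \Lambda'=\frac{\kappa}{\Phi-\epsilon}+\frac{\kappa}{R-\Phi}.
$$
As $\alpha=\Phi-\epsilon\downarrow0$, we have $\Lambda'^2-\Lambda''=(\kappa^2+\kappa+O(\alpha))/\alpha^2$. Condition (7) then gives
$$
V\ge(\kappa+O(\alpha))\frac{|\nabla\Phi|^2}{\alpha^2}\ge\frac{1+O(\alpha)}{\alpha},\qquad|\nabla\log\ell|\ge\sqrt{\kappa/\alpha}.
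$$
As $\alpha=R-\Phi\downarrow0$, the gradient $\nabla\Phi$ stays away from zero, and $V=(\kappa(\kappa-1)|\nabla\Phi|^2+O(\alpha))/\alpha^2$. This proves the first assertion.

To construct $S$, take a regular value $R'>R+1$. Take a smooth function $\zeta$ that equals $1$ on $(-\infty,R+1]$ and whose only zero is a simple zero at $R'$. Then
$$
S=\{(z,t)\in M\times\mathbb R:\ t^2=\zeta(\Phi(z))\}
$$
is a compact submanifold of $\mathbb R^{m+1}$ without boundary. We identify its open subset $\{\Phi<R+1\}\times\{1\}$ with the corresponding subset of $M$. Extend $V$ by $+\infty$ to the rest of $S$. Then $V$ is bounded below, and each $\min(V,n)$ is continuous.

Next choose $t_0>0$ such that $V\ge1$ wherever $1/\ell\ge t_0$. Let $\varphi$ be smooth and concave, with $\varphi(t)=t$ for $t\le t_0$ and $\varphi$ constant for large $t$. Put $q=\varphi(1/\ell)$ on $\Omega$, using the constant value on $Z$, and put $q=0$ on $S\setminus\Omega$. Since $\kappa\ge3$ and $R$ is regular, $q\in C^2(S)$.

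Let $W=\Delta q/q$ on $\Omega$. Where $1/\ell\le t_0$ we have $W=V$. Elsewhere in $\Omega\setminus Z$, concavity and $V\ge0$ give
$$
\Delta q\le\varphi'(1/\ell)\,V/\ell\le qV .
$$
Thus $W\le V$ and $|W|\le V+C$ on $\Omega$. On a neighborhood of $Z$ we have $W=0<V$.

We claim that $-\Delta+\min(V,n)$ has positive lowest eigenvalue for some $n$. If not, the normalized lowest eigenfunctions are bounded in $H^1(S)$. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to some $v$ with $\|v\|_2=1$. Pass to the limit with the potential truncated at a fixed level, and then use monotone convergence:
$$
\int\big(|\nabla v|^2+Vv^2\big)\le0 .
$$
In particular, $v$ vanishes almost everywhere outside $\Omega\setminus Z$, and $Vv^2$ is integrable. For $\beta>0$, integration by parts gives
$$
\int_S\Big|\nabla v-\frac{v\nabla q}{q+\beta}\Big|^2=\int_S\Big(|\nabla v|^2+\frac{\Delta q}{q+\beta}\,v^2\Big).
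$$
Let $\beta\to0$, using Fatou's lemma on the left and dominated convergence on the right. We obtain
$$
\int_\Omega q^2|\nabla(v/q)|^2+\int_\Omega(V-W)v^2\le0 .
$$
Hence $v/q$ is constant on the connected set $\Omega$, and $v$ vanishes near the nonempty set $Z$. So $v=0$, a contradiction.

Finally, let $U\le\min(V,n)$ be a sufficiently close smooth uniform approximation of $\min(V,n)$. ∎

### 6.3 Proofs of the Convergence Theorems

Where $\ell>0$, define $\mathcal A\phi=-\Delta\phi+2\nabla\log\ell\cdot\nabla\phi$. The product rule gives, for every smooth $a$,
$$
\mathcal A(\ell a)=\ell\,(-\Delta+V)\,a. \tag{18}
$$

**Proof of Theorem 4.2.** Take $S$ and $U$ from Lemma 3, and let $b=1$. Fix a network that satisfies (17) with $K=\overline\Omega$. Constants may now depend on this network, on $\gamma$ or $\eta$, and on a bound for $w_0$.

*Behavior near the two ends.* The units are positive, so there is $C_1$ with $|\nabla a_w|\le C_1a_w$ on $\overline\Omega$ for all $w\ge0$. Since $\nabla\ell$ is a nonnegative multiple of $\nabla\Phi$,
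$$
\nabla\Phi\cdot\nabla L\ge|\nabla\Phi|^2+\ell\,a_w|\nabla\Phi|\big(|\nabla\log\ell|-C_1\big).
$$
By Lemma 3 there are $\epsilon<R_0<R_1<R$ such that, for all $w\ge0$,
$$
\nabla\Phi\cdot\nabla L\ge|\nabla\Phi|^2>0\quad\text{wherever }\epsilon<\Phi\le R_0\text{ or }R_1\le\Phi<R\text{ in }\Omega. \tag{19}
$$
We take $R_0$ so small that (7) holds for $\epsilon<\Phi\le R_0$. The level $R_1$ can be taken arbitrarily close to $R$.

*The remaining region.* The set $X=\Omega\cap\{R_0\le\Phi\le R_1\}$ is compact, and on it $\ell$ lies between two positive constants. Suppose that $a_w=a_{w_0}+\int k(\cdot,y)\,d\mu(y)$ for a measure $\mu$ on $X$. Since $a_w\ge0$ and $V\ge U$, identity (18) gives
$$
\mathcal AL(z,w)\ge-C+\ell(z)\int\underline H_k(z,y)\,d\mu(y)\qquad(z\in X). \tag{20}
$$
The constant absorbs the contributions of $\Phi$ and $a_{w_0}$, and does not depend on $\mu$.

*Part (a).* The weights are nondecreasing. By (19), the compact sets $\Omega\cap\{\Phi\le R_0\}$ and $\Omega\cap\{\Phi\le R_1\}$ are forward invariant. On the latter, $\dot w$ is bounded, so solutions exist for all $t\ge0$.

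Suppose that a trajectory reaches $\{\Phi\le R_0\}$. By (7) and (19), it satisfies $\dot\Phi\le-(\Phi-\epsilon)/\kappa$ as long as $\Phi>\epsilon$. On $Z$, both $\ell$ and $\nabla\ell$ vanish, so (5) reduces to the gradient flow of $\Phi$, which stays in $Z$. Thus $(\Phi-\epsilon)_+=O(e^{-t/\kappa})$. It follows that $\ell(z_t)$ is integrable and $w_t$ converges. If $\epsilon$ is regular, $|\nabla\Phi|$ is bounded below on $\Omega\cap\{\epsilon\le\Phi\le R_0\}$, so $Z$ is reached in finite time.

It remains to show that almost no trajectory stays in $X$ forever. Fix $\bar w>0$, and let $Y_T$ be the set of initializations in $X\times[0,\bar w]^N$ for which $z_t\in X$ throughout $[0,T]$. For such a trajectory, let $\mu_t$ be the image of the measure $\gamma\ell(z_{t'})\,dt'$ on $[0,t]$ under $t'\mapsto z_{t'}$. Then
$$
a_{w_t}=a_{w_0}+\int k(\cdot,y)\,d\mu_t(y),\qquad\mu_T(X)\ge\gamma T\min_X\ell .
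$$
Since $L$ is affine in $w$, the divergence of the vector field (5) is
$$
-\Delta L=\mathcal AL+2\,\frac d{dt}\log\ell(z_t).
$$
Let $\mathcal J_T$ be the Jacobian determinant of the time-$T$ map, for the product of Riemannian volume and Lebesgue measure. Liouville's formula, (20), the symmetry of $\underline H_k$, and (17) give on $Y_T$
$$
\begin{aligned}
\log\mathcal J_T&\ge-C(1+T)+\int_0^T\ell(z_t)\int\underline H_k(z_t,y)\,d\mu_t(y)\,dt\\
&=-C(1+T)+\frac1{2\gamma}\iint\underline H_k\,d\mu_T\,d\mu_T\\
&\ge-C(1+T)+c'T^2
\end{aligned}
$$
with $c'>0$. The time-$T$ map is injective and sends $Y_T$ into $X\times[0,\bar w+CT]^N$. By the change of variables formula,
$$
\operatorname{vol}(Y_T)\le C(1+T)^N\,e^{C(1+T)-c'T^2}\longrightarrow0. \tag{21}
$$
So $\bigcap_TY_T$ is a null set. A countable union over $\bar w\to\infty$ and $R_1\uparrow R$ proves (a).

*Part (b).* By (19), every $z_j$ lies in $Z\cup X$. Rounds with $z_j\in Z$ leave $w$ unchanged, so we discard them. Suppose that at least $n$ rounds remain, and relabel their points $z_1,\dots,z_n\in X$. At each of these points, $\nabla L=0$ and $\Delta L\ge0$, so $\mathcal AL\le0$. By (20),
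$$
0\ge-C+\eta\sum_{i<j}\ell(z_j)\,\ell(z_i)\,\underline H_k(z_j,z_i)\qquad(1\le j\le n).
$$
Sum over $j$. Apply (17) to the measure with mass $\ell(z_j)$ at $z_j$, whose diagonal terms total $O(n)$. This gives $0\ge-C'n+c'n^2$, and hence $n\le C'/c'$. The constants do not depend on the generator's choices. ∎

**Proof of Theorem 4.1.** By properness, $\Phi=|z|^2$ has compact sublevel sets on $M$. The set $Z=\{0\}$ corresponds to $\theta^*$. As $z\to0$ in $M$,
$$
|\nabla\Phi|^2=(4+o(1))\,\Phi,\qquad\Delta\Phi=2p+o(1).
$$
Thus (7) holds with $\kappa=p+2$, and Theorem 4.2 applies. Since $\theta\mapsto z$ is an embedding, exponential convergence of $z_t$ gives exponential convergence of $\theta_t$. ∎

**Proof of Theorem 4.3.** Let $S=M$ and $X=\{z\in M:|z|^2\ge\epsilon\}$. We may assume that $X$ is nonempty. Choose a smooth $\rho\ge0$ on $M$ whose zero set is $X$. The vector $\hat z=(z,\rho(z))$ never vanishes, so in this proof we can define
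$$
\ell(z)=|\hat z|,\qquad b(z,y)=\frac{\langle\hat z,\hat y\rangle}{|\hat z|\,|\hat y|},\qquad V=\ell\,\Delta(1/\ell),\qquad U=V+\rho .
$$
Integration by parts gives
$$
\int\big(|\nabla v|^2+Uv^2\big)=\int\big(\ell^{-2}|\nabla(\ell v)|^2+\rho v^2\big).
$$
Since $M$ is connected and $\rho\not\equiv0$, the lowest eigenvalue of $-\Delta+U$ is positive. Lemma 2 therefore gives (17) with $K=M$.

The loss of (8) is $L=\sum_i\psi_i(z)\langle w_i,z\rangle$, so $\dot w_i=\gamma\psi_i(z)z$. For $y\in X$ and all $z\in M$ we have $\langle z,y\rangle=\ell(z)\ell(y)b(z,y)$. Consider a trajectory that has stayed in $X$, and define $\mu_t$ as before. Then
$$
L(z,w_t)=L(z,w_0)+\ell(z)\int k(z,y)\,b(z,y)\,d\mu_t(y).
$$
Since $U=V$ on $X$, identity (18) yields (20) with no sign condition on the weights. The derivation of (21) now applies to initial weights in $[-\bar w,\bar w]^{mN}$, with exponent $mN$ in place of $N$. Hence the initializations whose trajectories stay in $X$ forever form a null set.

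Because $M$ is compact and $\dot w$ is bounded, the flow consists of diffeomorphisms. The preimages of this null set under the time-$n$ maps, $n\in\mathbb N$, are therefore null. Every trajectory starting outside their union lies outside $X$ at arbitrarily large times. ∎
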